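\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Capacity Theorem for the\\ Degraded Half-Duplex Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The capacity of the discrete memoryless half-duplex relay channel
  with finite alphabets and a physically degraded broadcast component
  was determined by Vijayakumaran, Wong, and Lok. A short,
  self-contained proof of their theorem is given. One long message is
  sent, the relay learns a longer prefix of it in each block, and the
  destination makes a single likelihood decision at the end. When the
  wrong messages are grouped by the length of their correct prefix,
  one union bound gives both terms of the capacity formula. No
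  binning, typicality, successive decoding at the destination, or
  elimination of auxiliary rates is needed. The same argument gives
  the capacity under a deterministic listen-transmit schedule.
\end{abstract}

\section{Introduction}
A half-duplex relay must choose, in each channel use, between listening
and transmitting. Kramer \cite{Kramer04} treated this choice as a
channel input and observed that it can convey information.
Vijayakumaran, Wong, and Lok \cite{VWL07} found the capacity of the
resulting finite-alphabet channel when its broadcast component is
physically degraded. Their code adapts the block Markov construction of
Cover and El~Gamal \cite{Cover79}. It has four component rates, a random
partition, and four decoding steps per block, one of which uses a list.
The error calculation, which calls for strong typicality, is omitted in
\cite{VWL07}.

The simplest earlier route to the theorem that we know is through the
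partial decode-forward bound \cite{Cover79}, \cite[Thm.~16.3]{EGK11},
which is applied to half-duplex relays with random schedules in
\cite{Rost09}. One takes the auxiliary variable to be the source input
when the relay listens, and a constant otherwise. The work then lies in
proving that bound. Regular encoding with backward or sliding-window
decoding removes the random partition \cite{KGG05,EGK11}. Such a proof
still sends two message streams and analyzes three decoding steps per
block, one at the relay and two at the destination (see, e.g.,
\cite[Sec.~III]{Tan13}). It tracks the destination's decisions from
block to block, and finally eliminates the two stream rates from the
resulting constraints.

In this paper, we prove the theorem of \cite{VWL07} with one message and
one decision at the destination. Each transmitted symbol is indexed
either by a prefix of the message or by the whole message. The relay
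still decodes block by block, but the destination is analyzed as in
point-to-point random coding, with no decoding order, error propagation,
or system of rate constraints. Markov's inequality handles both
receivers, and no coding theorem or packing lemma is invoked in the
proof.

Several ingredients are borrowed. A long message decoded after the last
block is used in \cite{ADT11,LKEC11}. Lee and Chung \cite{Lee15} combine
it with partial decode-forward for general networks, by means of
covering indices and Fourier--Motzkin elimination. Sorting wrong paths
by their point of departure is the classical analysis of tree codes, and
Kang and Ulukus \cite{Kang07} apply it to a relay that compresses. Our
form of the union bound follows Gallager \cite{Gallager65}, whose method
is applied to decode-forward in \cite{Bradford12}. What is new, to our
knowledge, is the joint use of nested prefixes and the whole message in
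(\ref{eqn:code}) below, and the proof that results.

\section{A Model for the Half-Duplex Relay Channel}
\subsection{Channel model}
We use the model of \cite{VWL07}. All alphabets are finite, and
logarithms are to base $2$. The source input is $X$ (called $X_1$ in
\cite{VWL07}). The outputs at the destination and relay are $Y$ and
$Y_1$. The relay chooses a symbol $X_2$ and a state $X_3\in\{l,t\}$, for
listen and transmit. The channel ignores $X_2$ in state $l$, so we fix
it there to a quiet symbol $q$. Write $Z=(X_2,X_3)$ and abbreviate the
value $(q,l)$ to $l$. The channel is memoryless, with probability mass
function (pmf)
\begin{equation}
p(y,y_1|x,z)=
\begin{cases}
p_l(y,y_1|x) & \text{if } z=l,\\
p_t(y|x,x_2)\,\mathbf{1}\{y_1=e\} & \text{if } z=(x_2,t),
\end{cases}
\label{eqn:channel}
\end{equation}
where $e$ is an erasure symbol. It is called physically degraded if
$p_l(y,y_1|x)=p_l(y_1|x)p_l(y|y_1)$.

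A code of length $N$ and rate $R$ has a message $M$ that is uniform on
at least $2^{NR}$ values. The source sequence $X^N$ is a function of
$M$, the relay input $Z_i$ is a function of $Y_1^{i-1}$, and the
destination estimates $M$ from $Y^N$. The capacity $C$ is the supremum
of the rates at which the average error probability $P_e$ can be made to
vanish as $N\to\infty$.

\subsection{The capacity formula}
For an input pmf $p(x,z)$, define
\begin{align*}
A&=I(X;Y_1|Z)=I(X;Y_1|X_3=l)\,p(X_3=l),\\
D&=I(X;Y|X_2,X_3=t)\,p(X_3=t),\\
J&=I(X,Z;Y).
\end{align*}
A term conditioned on a state of probability zero is taken to be zero.
The theorem to be proved is that \emph{every physically degraded channel
of the form (\ref{eqn:channel}) has capacity}
\begin{equation}
C=\max_{p(x,z)}\min\{A+D,\;J\}.
\label{eqn:cap}
\end{equation}
This is the expression in \cite[Eqs.~(7) and (12)]{VWL07}, since the
chain rule gives
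\[
J=D+I(X_3;Y)+I(X_2;Y|X_3=t)\,p(X_3=t)+I(X;Y|X_3=l)\,p(X_3=l).
\]

\section{Outer Bound on the Capacity}
\label{s:outer}
The converse is the usual cut-set argument \cite{Cover79}, which we
include for completeness. Fano's inequality gives
$(1-P_e)NR-1\le I(M;Y^N)$. Since the channel is memoryless and $Z_i$ is
a function of $Y_1^{i-1}$, the chain rule gives
\begin{align}
I(M;Y^N)&\le\sum_{i=1}^N\big[H(Y_i)-H(Y_i|X_i,Z_i)\big],
\label{eqn:cut1}\\
I(M;Y^N)\le I(M;Y^N,Y_1^N)
&\le\sum_{i=1}^N\big[H(Y_i,Y_{1i}|Z_i)-H(Y_i,Y_{1i}|X_i,Z_i)\big].
\label{eqn:cut2}
\end{align}
Each summand is concave in the pmf of $(X_i,Z_i)$. Hence the two sums
are at most $NJ$ and $N\,I(X;Y,Y_1|Z)$, evaluated at the average of
these $N$ pmfs. In $I(X;Y,Y_1|Z)$, the listening state contributes $A$
by degradedness, and the transmitting state contributes $D$ because
$Y_1=e$. Letting $N\to\infty$ and $P_e\to0$ shows that $C$ is at most
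the right hand side of (\ref{eqn:cap}).

\section{Achievability}
\label{s:ach}
We first describe the idea. Use $B$ blocks of length $n$, and let the
relay learn about $nA$ further bits of the message in each block.
Consider a wrong message that agrees with the true one on the bits
learned in the first $j$ blocks, and no further. Such messages form a
fraction of about $2^{-jnA}$ of all messages. The destination gathers
about $nD$ bits of evidence against each of them in each of these $j$
blocks. After one more block the relay's codewords differ as well, and
every later block supplies about $nJ$ bits. Thus every block but one
contributes either $n(A+D)$ or $nJ$ to the exponent of the union bound.
We now make this precise.

\subsection{Random Code Construction}
Fix $p(x,z)$ and $0<R<\min\{A+D,J\}$. Choose $\epsilon>0$ small and an
integer $B\ge2$ large, so that
\[
r=\min\{A+D,J\}-4\epsilon
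\qquad\text{satisfies}\qquad
(B-1)r\ge BR+3\epsilon .
\]
In particular, $r>0$. Put $n=\lfloor N/B\rfloor$, $K=\lceil NR\rceil$,
and $k=\max\{0,\lfloor n(A-2\epsilon)\rfloor\}$. For all large $N$,
\begin{equation}
k\ge n(A-3\epsilon),\qquad K\le (B-1)nr-2n\epsilon .
\label{eqn:sizes}
\end{equation}
Divide the first $nB$ channel uses into $B$ blocks of length $n$, and
ignore the rest. A message $m$ is a string of $K$ bits. Let $m[b]$
denote its first $\min\{bk,K\}$ bits, so that $m[0]$ is empty.

The codebook is a table of mutually independent entries. For every time
$i$, every binary string $w$ of length at most $K$, and every relay
input $z$, draw
\[
\zeta_i(w)\sim p_Z,\qquad \xi_i(z,w)\sim p_{X|Z}(\cdot|z).
\]
The conditional pmf is chosen arbitrarily if $p(z)=0$.

\subsection{Encoding Scheme}
For a time $i$ in block $b$, define
\begin{equation}
Z_i(m)=\zeta_i(m[b-1]),\qquad
X_i(m)=
\begin{cases}
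\xi_i(l,\,m[b]) & \text{if } Z_i(m)=l,\\
\xi_i(Z_i(m),\,m) & \text{otherwise.}
\end{cases}
\label{eqn:code}
\end{equation}
The source sends $X_i(m)$. The relay enters block $b$ with an estimate
$\hat w$ of $m[b-1]$ and uses the input $\zeta_i(\hat w)$, which also
tells it whether to listen.

\subsection{Decoding Scheme}
There are two decoding rules. Ties are broken arbitrarily.
\begin{enumerate}
\item At the end of block $b$, the relay estimates $m[b]$ by the
  extension $w$ of $\hat w$, of length $\min\{bk,K\}$, that maximizes
  \[
  L_b(w)=\prod_i p_l\big(Y_{1i}\,|\,\xi_i(l,w)\big).
  \]
  The product is over the times in block $b$ at which the relay listened.
\item At the end of block $B$, the destination chooses the message $m'$
  that maximizes
  \[
  L(m')=\prod_{i=1}^{nB}p\big(Y_i\,|\,X_i(m'),Z_i(m')\big).
  \]
\end{enumerate}

\subsection{Probability of Error}
\label{s:error}
Fix the transmitted message $m$. Consider an assisted system in which
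the relay is given the true $m[b-1]$, in place of $\hat w$, at the start
of each block $b$. With the same table and channel noise, the real and
assisted systems coincide up to the first wrong decision. So it suffices
to bound the probability that some decision in the assisted system is
wrong. In that system the inputs are exactly (\ref{eqn:code}), and the
quadruples $(X_i,Z_i,Y_i,Y_{1i})$ are independent with common pmf
$p(x,z)p(y,y_1|x,z)$.

On the support of this pmf, define the ratios
\[
\lambda_A=\frac{p(y_1|z)}{p(y_1|x,z)},\quad
\lambda_0=\frac{p(y|z)}{p(y|x,z)},\quad
\lambda_J=\frac{p(y)}{p(y|x,z)},\quad
\lambda_D=\begin{cases}1&\text{if } z=l,\\ \lambda_0&\text{otherwise.}\end{cases}
\]
The means of their negative logarithms are $A$, $I(X;Y|Z)\ge0$, $J$, and
$D$, respectively. Each ratio takes finitely many positive values, so
$\rho^{-1}\log\E\lambda^\rho\to\E\log\lambda$ as $\rho\downarrow0$. We
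can therefore fix $\rho\in(0,1]$, independent of $N$, such that
\begin{equation}
\E\lambda_S^\rho\le2^{-\rho(S-\epsilon)}
\qquad\text{for each of } S=A,\,0,\,J,\,D.
\label{eqn:moment}
\end{equation}

Let $\F$ consist of all channel outputs, together with the entries
$\zeta_i(m[b-1])$, $\xi_i(l,m[b])$, and $\xi_i(z,m)$ for $z\ne l$, for
all $b$ and all $i$ in block $b$. Call the other entries of the table
\emph{fresh}. They play no part in the transmission, so they are
independent of $\F$.

Both decoders are handled by one inequality. Suppose that the correct
candidate has score $L>0$, and that each of at most $T$ wrong candidates
has a score $L'\ge0$ with $\E[L'|\F]=\Lambda L$, where $L$ and $\Lambda$
are determined by $\F$. Markov's inequality and the union bound, applied
given $\F$, yield
\begin{equation}
\Pr\{L'\ge L\text{ for one of these candidates}\}
\le\E\min\{1,T\Lambda\}\le T^\rho\,\E\Lambda^\rho .
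\label{eqn:markov}
\end{equation}

\paragraph{The relay.}
In block $b$ there are fewer than $2^k$ wrong extensions $w$, and none
if $k=0$. Their entries $\xi_i(l,w)$ are fresh, so averaging replaces
each factor of $L_b(w)$ by $p(Y_{1i}|Z_i)$. Since $\lambda_A=1$ when the
relay transmits, $\Lambda$ is the product of $\lambda_A$ over the whole
block. For $k>0$, (\ref{eqn:moment}) and (\ref{eqn:markov}) bound the
error probability by $2^{\rho(k-n(A-\epsilon))}\le2^{-\rho n\epsilon}$.

\paragraph{The destination.}
Put a message $m'\ne m$ in class $j$ if $j$ is the largest index in
$\{0,\ldots,B\}$ with $m'[j]=m[j]$. A nonempty class $j$ has $jk<K$ and
at most $2^{K-jk}$ members. Given $\F$, the factors of $L(m')$ are
independent. By (\ref{eqn:code}), the conditional mean of the $i$th
factor, divided by the $i$th factor of $L(m)$, depends on the block $b$
containing $i$ as follows.
\begin{center}
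\begin{tabular}{cllc}
\hline
Block & Relay symbol $Z_i(m')$ & Source symbol $X_i(m')$ & Ratio\\
\hline
$b\le j$ & same as for $m$ & same if $Z_i=l$, otherwise fresh & $\lambda_D$\\
$b=j+1$ & same as for $m$ & fresh & $\lambda_0$\\
$b>j+1$ & fresh & fresh & $\lambda_J$\\
\hline
\end{tabular}
\end{center}
Thus $\Lambda$ is the product of these $nB$ independent ratios, and it
is the same for all members of the class. Let $j'=\max\{0,B-1-j\}$ be
the number of blocks in the last row. By (\ref{eqn:moment}) and
(\ref{eqn:markov}), some member of class $j$ scores at least $L(m)$ with
probability at most $2^{\rho\Delta_j}$, where
\begin{align*}
\Delta_j&=K-j\big[k+n(D-\epsilon)\big]-j'\big[n(J-\epsilon)\big]+n\epsilon\\
&\le K-(B-1)nr+n\epsilon\;\le\;-n\epsilon .
\end{align*}
The first inequality holds because both brackets are at least $nr>0$, by
(\ref{eqn:sizes}) and the definition of $r$, and $j+j'\ge B-1$. The
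second follows from (\ref{eqn:sizes}).

\medskip
Adding over the $B$ relay decisions and the $B+1$ classes, and averaging
over $m$, we obtain
\[
\E P_e\le(2B+1)\,2^{-\rho n\epsilon}\longrightarrow0 .
\]
For each $N$, some table does at least as well as this average. Hence
$R$ is achievable. Together with Section~\ref{s:outer}, this proves
(\ref{eqn:cap}).\hfill$\square$

\section{Deterministic Relay Listen-Transmit Schedule}
Suppose now that the sequence of relay states must be fixed in advance.
The capacity of the physically degraded channel is then, as stated in
\cite{VWL07},
\begin{equation}
\max_{p(x,z)}\min\{A+D,\;J'\},\qquad
J'=I(X,Z;Y|X_3)=J-I(X_3;Y).
\label{eqn:det}
\end{equation}
For the converse, each $X_{3i}$ is a constant, so $H(Y_i)$ in
(\ref{eqn:cut1}) equals $H(Y_i|X_{3i})$. This is also concave in the
input pmf, and the argument of Section~\ref{s:outer} gives $J'$ in place
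of $J$.

For achievability, two blocks suffice, as in the Gaussian case
\cite{Host05}. Let $0<R<\min\{A+D,J'\}-4\epsilon$. The relay listens for
the first $\lfloor Np(X_3=l)\rfloor$ channel uses and transmits for the
rest. Use (\ref{eqn:code}) with $K=\lceil NR\rceil$ and
$k=\max\{0,\lfloor N(A-2\epsilon)\rfloor\}$, and draw $\zeta_i(w)$ from
$p(z|x_3)$ for the scheduled state $x_3$. The relay decodes only $m[1]$.
Replace $\lambda_J$ by $\lambda_{J'}=p(y|x_3)/p(y|x,z)$. Choose $\rho$
so that $\rho^{-1}\log\E\lambda^\rho\le\E\log\lambda+\epsilon$ for each
ratio, conditionally on each state of positive probability.

There are three groups of wrong candidates: the wrong prefixes at the
relay (none if $k=0$), the wrong messages with prefix $m[1]$, and all
other wrong messages. For these groups, $\Lambda$ is the product over
all $N$ times of $\lambda_A$, $\lambda_D$, and $\lambda_{J'}$,
respectively. Up to constant factors due to rounding, (\ref{eqn:markov})
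gives the bounds
\[
2^{\rho(k-N(A-\epsilon))},\qquad
2^{\rho(K-k-N(D-\epsilon))},\qquad
2^{\rho(K-N(J'-\epsilon))}.
\]
The bound for each nonempty group vanishes as $N\to\infty$, which proves
(\ref{eqn:det}).

It is also asserted in \cite[Sec.~5]{VWL07} that (\ref{eqn:det}) can be
reached by sending separately decoded flows over the broadcast and
multiple access components. We do not recover this additional assertion,
because it fails in general. Let $X$ and $X_2$ be binary. In state $l$,
let $Y_1=X$, and let $Y$ be $X$ erased with probability $1/2$. In state
$t$, let $Y=X_2$. Uniform inputs and a listening fraction $\alpha=2/3$
give $A+D=J'=2/3$.

Now let $f_d$ and $f_r$ be the rates of separate broadcast flows to the
destination and relay, for any $\alpha$. The capacity region of a
degraded broadcast channel is the closed convex hull of the rate pairs
bounded by $I(U;Y)$ and $I(X;Y_1|U)$ for some $p(u,x)$
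\cite[Thm.~14.6.2]{Cover91}. Here these bounds are $I(U;X)/2$ and
$H(X|U)$, so $2f_d+f_r\le\alpha$. The second slot requires
$f_r\le1-\alpha$ and carries no flow from the source. The total rate
$f_d+f_r$ is therefore at most $1/2$.

\section{Non-degraded Channels}
Degradedness was used only in the converse. The right hand side of
(\ref{eqn:cap}) is therefore an inner bound for every channel of the
form (\ref{eqn:channel}), as noted in \cite{VWL07}.

The proof also gives the partial decode-forward bound of \cite{Cover79}
for an arbitrary finite-alphabet relay channel $p(y,y_1|x,z)$. Given
$p(z,u,x)$ with $U$ finite, draw independent entries
$\zeta_i(w)\sim p(z)$, $\eta_i(z,w)\sim p(u|z)$, and
$\xi_i(z,u,w)\sim p(x|z,u)$. In block $b$, replace (\ref{eqn:code}) by
\[
Z_i=\zeta_i(m[b-1]),\qquad U_i=\eta_i(Z_i,m[b]),\qquad X_i=\xi_i(Z_i,U_i,m).
\]
The relay scores an extension $w$ by the product of $p(y_1|u,z)$ over
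the block, with $z$ its own input and $u=\eta_i(z,w)$. Let $\F$ contain
the outputs and the entries of $\zeta_i$, $\eta_i$, and $\xi_i$ labeled
by $m[b-1]$, $m[b]$, and $m$, respectively. Set
\[
\lambda_A=\frac{p(y_1|z)}{p(y_1|u,z)},\qquad
\lambda_D=\frac{p(y|u,z)}{p(y|x,z)},\qquad
A=I(U;Y_1|Z),\qquad D=I(X;Y|U,Z).
\]
A message in class $j$ shares $(Z_i,U_i)$ with $m$ in blocks $b\le j$,
shares $Z_i$ in block $j+1$, and otherwise uses fresh entries. The
ratios in the table and all estimates of Section~\ref{s:error} are
therefore valid as written. Hence every rate below
$\min\{I(U;Y_1|Z)+I(X;Y|U,Z),\,I(X,Z;Y)\}$ is achievable.

\end{document}
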